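# Sponsored Questions and What They Cost the Platform

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational platform can ask its user a clarifying question before selling an ad slot. Bhawalkar, Psomas and Wang modeled this problem and showed that an end-to-end VCG auction is truthful and efficient. A good question separates the advertisers, however, and VCG may earn nothing where the old auction earned a lot. How much of the welfare gain can a platform obtain without giving up its existing revenue?

We study individually rational mechanisms that are truthful in expectation, with values ranging over $[0,\infty)$. Call such a mechanism *$\varepsilon$-safe* if, on every bid profile, its expected revenue is at least $1-\varepsilon$ times that of a second-price auction with no question and no reserve. We prove that a $0$-safe mechanism gains nothing from any set of questions: it reproduces the second-price outcome whenever the top two bids are distinct and positive. We then determine the best worst-case welfare approximation for every $\varepsilon$, up to constant factors. With $r$ the smaller of the number of advertisers and the number of answers per question, it is
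$$\Theta\Big(\min\Big\{\frac1\varepsilon,\ d\ln\frac{er}{d}\Big\}\Big),\qquad d=\min\Big\{r,\ \ln\Big(e+\frac1{\varepsilon\ln(er)}\Big)\Big\}.$$
As $r\to\infty$, the leading constant is $1$ outside two transition windows. For example, giving up a $1/r$ fraction of revenue improves the approximation from $r$ to $(1+o(1))\ln^2r$, and this is optimal.

## 1 Introduction

An assistant that asks follow-up questions learns what its user wants, and can then show a more relevant ad. Bhawalkar, Psomas and Wang [BPW25] study how advertisers' bids should influence the choice of question. They show that auctioning the question and the ad slot separately, by VCG in each stage, can be very inefficient. They recommend a single VCG auction for both decisions, and leave revenue for future work.

Sponsored questions would be introduced by a platform that already runs an ad auction. Such a platform will want to know whether the new feature puts its income at risk. The running example of [BPW25] shows that it does.

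**Example 1.1 (Running shoes).** One advertiser sells trail shoes and another sells road shoes. If no question is asked, their expected values for the slot are $15$ and $9$. A second-price auction has welfare $15$ and revenue $9$. A question about terrain reveals which advertiser is relevant, and the VCG auction of [BPW25] uses it to raise welfare to $24$. The advertisers no longer compete, and revenue falls to $0$.

One might hope that better prices would repair this, since the question creates enough value to leave everyone better off. Can a truthful mechanism capture some of that value and never earn less than before? If not, how much revenue must it put at risk?

### 1.1 Our contributions

We work in the model of [BPW25], which has no prior on advertisers' values. Our mechanisms are truthful in expectation and individually rational, and they must accept all bids in $[0,\infty)$. The *status quo* is the second-price auction with no question and no reserve. A mechanism is *$\varepsilon$-safe* if its expected revenue is always at least $1-\varepsilon$ times the status quo revenue.

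We first consider $\varepsilon=0$. Here the efficiency result of [BPW25] cannot be extended at all. Whatever the questions are, a $0$-safe mechanism has the status quo outcome at every profile whose top two bids are distinct and positive. In Example 1.1, its welfare is $15$.

Next, we allow a small loss. Let $r$ be the smaller of the number of advertisers and the number of answers per question. Let $\rho(r,\varepsilon)$ be the best worst-case welfare approximation of an $\varepsilon$-safe mechanism. Two bounds are immediate. The status quo gives $\rho\le r$, and running VCG with probability $\varepsilon$ and the status quo otherwise gives $\rho\le1/\varepsilon$. We show that each is asymptotically optimal at one end of the range, and that a new mechanism is asymptotically optimal in between. As $r\to\infty$, with $d$ as in the abstract:

| Permitted revenue loss | $\rho(r,\varepsilon)$, up to a factor $1+o(1)$ | Attained by |
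|---|---|---|
| $\varepsilon\ln r\to\infty$ | $1/\varepsilon$ | a coin toss between VCG and the status quo |
| $\varepsilon\ln r\to0$ and $\ln(1/\varepsilon)=o(r)$ | $d\ln(r/d)$ | the throttled auction of Section 4.1 |
| $\ln(1/\varepsilon)/r\to\infty$ | $r$ | the status quo |

Thus, for a fixed $\varepsilon>0$ and large $r$, tossing a coin is the best one can do in the worst case. On the other hand, a loss of only $r^{-c}$, for a constant $c>0$, already buys an approximation of $(c+o(1))\ln^2r$.

Both sides of the result come from one effect. A truthful mechanism that offers a low price to a small advertiser also gives the largest advertiser a discount, since the largest could pretend to be small. Revenue from the small advertisers can pay for this discount. It does so only fast enough to let the probability of a low price grow exponentially with the size of the market, starting from about $\varepsilon$.

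Our results are the following.

- In every environment, $0$-safe mechanisms coincide with the status quo when the top two bids are distinct and positive (Theorem 3.1).
- We determine $\rho(r,\varepsilon)$ up to absolute constants for all $r$ and $\varepsilon$, and up to $1+o(1)$ in the three regimes above (Theorem 4.1). The lower bound needs only one question.
- For click/no-click questions and $\varepsilon\le1/16$, the best guaranteed fraction of optimal welfare is $\frac12+\Theta(\sqrt\varepsilon)$ (Theorem 4.4).

### 1.2 Related Work

It is well known that better targeting can thin a market and lower revenue [Boa09, LM10, HM16], and that VCG revenue can be very low [AM06]. Emek et al. [EFG+12] ask what to disclose in order to maximize second-price revenue. Badanidiyuru [Bad26] asks when better predictions improve the outcomes of standard auctions with autobidders. The closest result in this line is due to Fu et al. [FJM+12]: if the value distributions are known and the platform runs Myerson's optimal auction, more data never lowers expected revenue. Theorem 3.1 gives a contrasting answer when there is no prior and the comparison is with the second-price auction.

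Technically, the closest work is on prior-free auctions for digital goods. Goldberg et al. [GHK+06] use the equal-revenue distribution to bound competitive ratios. Chen, Gravin and Lu [CGL14] use it to characterize the monotone revenue benchmarks that a truthful auction can attain. We borrow this distribution from them. Our benchmark, the second-highest bid, is trivially attainable, and our question is how much welfare is compatible with attaining it. Our mechanism also uses a standard subroutine, a posted price drawn on a logarithmic scale (see, e.g., [BBM08]). Trade-offs between welfare and revenue under a known prior are studied in [DPPS12].

We know of no earlier bound on $\rho(r,\varepsilon)$ beyond the two immediate ones.

## 2 Preliminaries

We recall the model of [BPW25]. There are $n\ge2$ advertisers and one ad slot. The user's state $\theta$ is drawn from a public distribution on a finite set. Advertiser $i$ has a private base value $v_i\ge0$ and a public conversion rate $\alpha_i(\theta)\ge0$. It values the slot at $v_i\alpha_i(\theta)$ and has quasilinear utility.

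The platform collects bids, asks one of finitely many questions, observes the answer, and allocates the slot. Each question has at most $s$ answers, whose distribution given $\theta$ is public. We call the public data an *environment*.

We discard advertisers with $E[\alpha_i(\theta)]=0$, and rescale $\alpha_i$ and $v_i$ so that $E[\alpha_i(\theta)]=1$. Then $v_i$ is the expected value of the slot to $i$ when no question is asked.

A *deterministic outcome* consists of a question and an assignment of each answer to at most one advertiser. It delivers to $i$ the expected conversion rate
$$x_i=E\big[\alpha_i(\theta)\,\mathbf 1\{i\text{ gets the slot}\}\big].$$
Let $X$ be the convex hull of these vectors. Two facts are immediate.

1. $X$ is a downward-closed subset of $[0,1]^n$. It contains each unit vector $e_i$, because the platform can ignore the answer.
2. A deterministic outcome serves at most $\min\{n,s\}$ advertisers. Hence $\sum_ix_i\le\min\{n,s\}$ on $X$.

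Write $b_{(1)}\ge b_{(2)}$ for the top two bids, and let $\mathrm{OPT}(b)=\max_{x\in X}\sum_ib_ix_i$. The VCG auction of [BPW25] attains $\mathrm{OPT}(b)$ with nonnegative payments. The *leader* is the highest bidder, with ties broken by index. The status quo delivers $e_i$ to the leader $i$ and charges it $b_{(2)}$.

**Example 2.1 (The revealing environment).** Let $\theta$ be uniform on $\{1,\dots,n\}$ and let $\alpha_i(\theta)=n\cdot\mathbf 1\{\theta=i\}$. There is one question, and its answer is $\theta$. Then $X=[0,1]^n$ and $\mathrm{OPT}(b)=\sum_ib_i$. VCG earns nothing. The terrain question of Example 1.1 gives the same set $X$, with $n=2$.

A mechanism consists of measurable rules $x(b)\in X$ and $p(b)\in\mathbb R^n$, defined for $b\in[0,\infty)^n$. We call it *truthful* if bidding $v_i$ always maximizes $v_ix_i(b)-p_i(b)$ and makes this quantity nonnegative. Define
$$u_i(b)=\int_0^{b_i}x_i(z,b_{-i})\,dz .$$
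We also write $u_i(z,b_{-i})$, with $i$'s own bid first.

By Myerson's lemma [Mye81], in a truthful mechanism $x_i$ is nondecreasing in $b_i$, and $p_i(b)$ is at most
$$b_ix_i(b)-u_i(b)=\int_0^{b_i}\big(x_i(b)-x_i(z,b_{-i})\big)\,dz. \tag{1}$$
Conversely, every such monotone rule is truthful with the payments (1). Switching to (1) can only raise revenue, so we assume these payments throughout. They are nonnegative, and they vanish when $x_i(b)=0$.

A truthful mechanism is *$\varepsilon$-safe* if
$$\Delta(b):=\sum_ip_i(b)-(1-\varepsilon)\,b_{(2)}\ \ge\ 0\qquad\text{for all }b.$$
It is a *$\rho$-approximation* if $\sum_ib_ix_i(b)\ge\mathrm{OPT}(b)/\rho$ for all $b$. For an integer $r\ge2$, let $\rho(r,\varepsilon)$ be the infimum of those $\rho$ for which every environment with $\min\{n,s\}\le r$ has an $\varepsilon$-safe $\rho$-approximation. The mechanism may depend on the environment. As noted above,
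$$\rho(r,\varepsilon)\le\min\{r,1/\varepsilon\}. \tag{2}$$

Our lower bounds use the *equal-revenue distribution* $\mathrm{ER}(a)$, with density $a/z^2$ on $[a,\infty)$. Fix $b_{-i}$ and suppress it from the notation. Since $p_i(z)/z^2$ is the derivative of $u_i(z)/z$ almost everywhere, for $0<a\le T$ we have
$$\int_a^Tp_i(z)\,\frac a{z^2}\,dz=\frac{a\,u_i(T)}T-u_i(a). \tag{3}$$

**Lemma 2.2.** *Let $S$ be a set of $m\ge2$ advertisers whose bids are drawn independently from $\mathrm{ER}(a)$. Let the remaining bids be at most $a$ and independent of these. Then every $\varepsilon$-safe mechanism satisfies*
$$E[\Delta(b)]+\sum_{i\in S}E[u_i(a,b_{-i})]\ \le\ \varepsilon ma+\sum_{j\notin S}E[p_j(b)].$$

*Proof.* Let $T\to\infty$ in (3) and use $u_i(T)\le T$. This gives $E[p_i]\le a-E[u_i(a,b_{-i})]$ for each $i\in S$. Moreover, $a/b_{(2)}$ is the second smallest of $m$ independent uniform variables on $[0,1]$. Therefore
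$$E[b_{(2)}]=a\int_0^1\frac1y\,m(m-1)\,y(1-y)^{m-2}\,dy=ma.$$
Substitute both facts into the definition of $\Delta$. ∎

## 3 Mechanisms That Never Lose Revenue

We begin with a platform that accepts no loss. It may randomize, withhold the slot, and choose the question as any function of the bids.

### 3.1 Results

**Theorem 3.1.** *In every environment, every $0$-safe mechanism satisfies*
$$x_i(b)=0\ \text{ if }\ b_i<\max_{j\ne i}b_j,\qquad\qquad x_i(b)=1\ \text{ if }\ b_i>\max_{j\ne i}b_j>0 .$$
*In particular, whenever $b_{(1)}>b_{(2)}>0$, its welfare is $b_{(1)}$ and its revenue is $b_{(2)}$.*

The proof excludes advertisers from the bottom up. Under equal-revenue bids, the status quo already earns as much as any truthful mechanism can. So nobody can be offered a price below the support, and the lowest bidder is never served. The lowest bidder then pays nothing, and the argument repeats for the others.

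*Proof.* Consider a set $S$ of $m$ advertisers, a number $a>0$, and fixed bids in $[0,a)$ for the advertisers outside $S$. Draw the bids in $S$ independently from $\mathrm{ER}(a)$. We use two statements, each asserted for all such choices with $|S|=m$.

- $(A_m)$: almost surely, $u_i(a,b_{-i})=0$ for every $i\in S$.
- $(B_m)$: almost surely, $x_j(b)=0$ for every $j\notin S$.

Statement $(B_n)$ is vacuous.

For $m\ge2$, $(B_m)$ implies $(A_m)$. Indeed, advertisers outside $S$ pay nothing, so the right side of Lemma 2.2 is zero. All terms on its left side are nonnegative.

For $1\le m<n$, $(A_{m+1})$ implies $(B_m)$. Take $j\notin S$ and apply $(A_{m+1})$ to $S\cup\{j\}$, with the same $a$ and the same fixed bids outside that set. The distribution of $b_{-j}$ is unchanged, so $u_j(a,b_{-j})=0$ almost surely. By monotonicity, $x_j(z,b_{-j})=0$ for every $z<a$, including the fixed bid $z=b_j$.

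By downward induction, $(B_1)$ holds. Now fix $i$ and $b_{-i}$, and let $M=\max_{j\ne i}b_j$. We may assume $M>0$. Apply $(B_1)$ with $S=\{i\}$ and a sequence of values $a\downarrow M$. For almost every bid $z>M$ of advertiser $i$, nobody else pays. Safety then gives
$$z\,x_i(z,b_{-i})-u_i(z,b_{-i})\ge M.$$
Let $z\downarrow M$ along such bids. We obtain $M\,x_i(M^+,b_{-i})-u_i(M,b_{-i})\ge M$. Since $x_i\le1$, this forces $u_i(M,b_{-i})=0$ and $x_i(M^+,b_{-i})=1$. Monotonicity gives the two claims, and (1) gives the revenue. ∎

Applying the theorem to bids $(1+\delta,1,\dots,1)$ in the revealing environment, with $\delta\downarrow0$, shows that $\rho(r,0)=r$.

The proof uses nothing about $X$ except $X\subseteq[0,1]^n$. It therefore also applies to a platform that holds a longer conversation, or that observes $\theta$ directly.

## 4 Mechanisms That Lose a Little Revenue

We now let $\varepsilon>0$. The coin toss behind (2) treats the revenue of its VCG branch as zero. To do better, a mechanism must earn money from the extra advertisers it serves, and use that money to finance serving them more often.

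### 4.1 The Throttled Auction

Fix an environment with $\min\{n,s\}\le r$, and parameters $\varepsilon\in(0,\frac14]$, $\gamma\in(0,\frac12]$ and $L\ge4/\gamma$. If all bids are zero, nobody is served. Otherwise, let $K=b_{(1)}$ and define the *gain from questions*
$$G(b)=\mathrm{OPT}(b)/K\in[1,r].$$

The auction has two ways of serving the advertisers other than the leader.

- **The efficient rule** $y^E(b)$ maximizes $\sum_ib_iy_i$ over those $y\in X$ that give the leader nothing.
- **The priced rule** draws a price $\pi$ with density $1/(L\pi)$ on $[e^{-L}K,K]$. It maximizes $\sum_iy_i$ over those $y\in X$ that are supported on the non-leaders bidding at least $\pi$. One maximizer is fixed in advance for each set of advertisers. Let $y^P(b)$ be the expected outcome.

How often these rules are used depends on the gain. Put $g_0=1+re^{-L}$ and $\nu=(1-\gamma)^2/L$, and for $g\ge0$ define
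$$f(g)=\frac\varepsilon2\cosh\Big(\nu\,\big(g-g_0/\gamma\big)_+\Big),\qquad h(g)=g f'(g)-f(g)+\varepsilon .$$
Let $U$ be the unique solution of $Uf(U)=1/\gamma$, and let $g(b)=\min\{G(b),U\}$. With $g=g(b)$, the *throttled auction* delivers
$$x(b)=\big(1-h(g)\big)\,e_{\text{leader}}+f(g)\,\big((1-\gamma)\,y^P(b)+\gamma\,y^E(b)\big)$$
and charges the payments (1).

In words, it serves the non-leaders with probability $f(g)$, and leaves the slot empty with probability $h(g)-f(g)$. Raising the leader's bid lowers $g$ and makes the leader more likely to be served. The leader pays for that increase, which offsets the discount described in the introduction.

### 4.2 Results

Our main theorem determines the whole trade-off. We use the convention $1/0=\infty$.

**Theorem 4.1.** *For $r\ge2$ and $\varepsilon\in[0,1]$, let $d=\min\{r,\ \ln(e+\frac1{\varepsilon\ln(er)})\}$. Then*
$$\rho(r,\varepsilon)=\Theta\Big(\min\Big\{\frac1\varepsilon,\ d\ln\frac{er}d\Big\}\Big),$$
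*with absolute constants. Moreover, as $r\to\infty$ with $\varepsilon=\varepsilon(r)$:*

*(a) if $\varepsilon\ln r\to\infty$, then $\rho(r,\varepsilon)=(1+o(1))/\varepsilon$;*

*(b) if $\varepsilon\ln r\to0$ and $\ln(1/\varepsilon)=o(r)$, then $\rho(r,\varepsilon)=(1+o(1))\,d\ln(r/d)$;*

*(c) if $\ln(1/\varepsilon)/r\to\infty$, then $\rho(r,\varepsilon)=(1+o(1))\,r$.*

*All the lower bounds hold in the revealing environment with $r$ advertisers.*

The theorem follows by choosing parameters in the next two propositions. That calculation is in Appendix A. The first proposition is a quantitative version of Theorem 3.1.

**Proposition 4.2.** *Consider an $\varepsilon$-safe $\rho$-approximation for the revealing environment with $r\ge2$ advertisers. For all $t\in(0,r-1]$, $a>1$ and $\kappa>1$,*
$$\frac1\rho\ \le\ \frac{\kappa a}{t\ln\big(e(r-1)/t\big)}+\varepsilon\cdot\frac a{a-1}\cdot\frac\kappa{\kappa-1}\cdot e^{t/(a-1)} .$$

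*Proof.* Let $c=t/(r-1)\le1$. A *large* bid is drawn from $\mathrm{ER}(a)$. A *small* bid is the minimum of $1$ and a draw from $\mathrm{ER}(c)$. Let $\mathcal F_S$ be the product distribution in which the advertisers in $S$ have large bids and the others have small bids.

A small bid has mean $c\ln(e/c)$ and an atom of mass $c$ at $1$. By (1) and (3), for fixed $b_{-j}$, the expected payment of a small advertiser $j$ is
$$c\,u_j(1)-u_j(c)+c\big(x_j(1)-u_j(1)\big)\ \le\ c\,x_j(1,b_{-j}). \tag{4}$$

**A recursion.** For $1\le m\le r-1$, let $\eta_m$ be the average of $E_{\mathcal F_S}[x_j(1,b_{-j})]$ over all pairs $(S,j)$ with $|S|=m$ and $j\notin S$. Put $\eta_r=0$.

Apply Lemma 2.2 to $\mathcal F_S$ with $|S|=m+1$. For $i\in S$, monotonicity gives $u_i(a,b_{-i})\ge(a-1)\,x_i(1,b_{-i})$. Also, $b_{-i}$ has the same distribution under $\mathcal F_S$ as under $\mathcal F_{S\setminus\{i\}}$. Averaging over $S$, and using (4) and $E[\Delta]\ge0$, we get
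$$(m+1)(a-1)\,\eta_m\ \le\ \varepsilon(m+1)a+(r-m-1)\,c\,\eta_{m+1}.$$
With $\lambda=t/(a-1)$, this implies $\eta_m\le\frac{\varepsilon a}{a-1}+\frac\lambda{m+1}\,\eta_{m+1}$. Unrolling the recursion,
$$\eta_1\ \le\ \frac{\varepsilon a}{a-1}\sum_{j\ge0}\frac{\lambda^j}{(j+1)!}\ \le\ \frac{\varepsilon a}{a-1}\,e^\lambda. \tag{5}$$

**A market with one large advertiser.** Choose $i$ so that the average of $E_{\mathcal F_{\{i\}}}[x_j(1,b_{-j})]$ over $j\ne i$ is at most $\eta_1$. Draw the bids from $\mathcal F_{\{i\}}$. The small bids have expected sum $Z=t\ln(e(r-1)/t)$. We have $x_j(b)\le x_j(1,b_{-j})$, and the right side is independent of $b_j$. So the small advertisers contribute expected welfare at most $Z\eta_1$.

Now condition on $b_i\le\kappa a$. This event has probability $1-1/\kappa$ and is independent of the small bids. The conditional expectation of $\mathrm{OPT}$ is at least $Z$. The conditional expected welfare of the mechanism is at most $\kappa a+\frac\kappa{\kappa-1}Z\eta_1$. Divide by $Z$ and apply (5). ∎

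This proof needs safety only in expectation under the distributions $\mathcal F_S$. These are products of regular distributions, that is, distributions with concave revenue curves. The lower bounds of Theorem 4.1 therefore survive if safety is required only in expectation, under every product of regular distributions.

We next show that the exponential growth in (5) can be achieved.

**Proposition 4.3.** *Let $\varepsilon\in(0,\frac14]$, $\gamma\in(0,\frac12]$ and $L\ge4/\gamma$. In every environment with $\min\{n,s\}\le r$, the throttled auction is feasible, truthful and $\varepsilon$-safe. Its approximation ratio is at most*
$$\frac1{1-\varepsilon-\frac1{\gamma L}}\left(\frac{1+re^{-L}}\gamma+\frac L{(1-\gamma)^2}\max\Big\{1,\ \ln\frac4{\gamma\varepsilon L}\Big\}\right).$$

*Proof.*

**Properties of $f$ and $h$.** The function $f$ is continuously differentiable, convex and nondecreasing, and $f'\le\nu f$. The function $h$ is continuous, and $h'=gf''\ge0$ except at one point, so $h$ is nondecreasing. We claim that for $0\le g\le U$,
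$$f(g)\le h(g)\le\varepsilon+\frac1{\gamma L}\le\frac12, \tag{6}$$
$$gf'(g)\le(1-\gamma)\,f(g)\,\frac{(g-g_0)_+}L. \tag{7}$$

Let $y=\nu(g-g_0/\gamma)_+$. Comparing power series gives $y\sinh y\ge2(\cosh y-1)$. Hence
$$gf'(g)\ge\tfrac\varepsilon2\,y\sinh y\ge2f(g)-\varepsilon,$$
which says that $f\le h$. Also $h(U)\le\nu Uf(U)+\varepsilon\le\frac1{\gamma L}+\varepsilon$. This proves (6).

For (7), the left side is zero when $g\le g_0/\gamma$. Otherwise $g-g_0\ge(1-\gamma)g$, and (7) follows from $f'\le\nu f$.

By (6), $x(b)$ is a convex combination of points of $X$, one of which is $0$. So the auction is feasible.

**Truthfulness.** Fix $i$ and $b_{-i}$, and let $M=\max_{j\ne i}b_j$. If $M=0$, then $x_i$ is zero at bid zero and constant at positive bids. So let $M>0$, and regard $G$ and $g$ as functions of $i$'s bid $z$.

On $[0,M]$, the function $G(z)=\mathrm{OPT}(z,b_{-i})/M$ is nondecreasing. On $[M,\infty)$, the function $G(z)=\mathrm{OPT}(1,b_{-i}/z)$ is nonincreasing. Thus $g$ attains its maximum $g^*$ at $z=M$.

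While $i$ is not the leader, the leader and $K$ stay fixed. In this range $y_i^E$ is nondecreasing in $z$, because $y^E$ maximizes welfare over a fixed set. For each price $\pi$, the priced rule gives $i$ zero when $z<\pi$ and a constant when $z\ge\pi$. So $y_i^P$ is nondecreasing too. Hence $x_i$ is nondecreasing in this range, and is at most $f(g^*)\le\frac12$.

Once $i$ is the leader, $x_i=1-h(g(z))$. This is nondecreasing and at least $\frac12$. So the whole rule is monotone.

**Revenue from the non-leaders.** Fix $b$ with $b_{(2)}>0$, since otherwise safety is trivial. Write $g=g(b)$ and $G=G(b)$.

Lowering the bid of a non-leader $j$ does not increase $f(g)$, $y^E_j$ or $y^P_j$. Therefore (1) gives
$$p_j(b)\ \ge\ (1-\gamma)f(g)\int_0^{b_j}\big(y_j^P(b)-y_j^P(z,b_{-j})\big)\,dz.$$
For a fixed price $\pi$, the integral equals $\pi$ times the rate delivered to $j$. Let $N(\pi)$ be the total rate that the priced rule delivers at price $\pi$. Summed over the non-leaders, the integrals equal $E[\pi N(\pi)]$.

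Let $x^*$ attain $\mathrm{OPT}(b)$. By downward closure, $N(\pi)\ge\sum_jx_j^*\,\mathbf 1\{b_j\ge\pi\}$, where the sum is over non-leaders. Hence
$$E[\pi N(\pi)]=\frac1L\int_{e^{-L}K}^KN(\pi)\,d\pi\ \ge\ \frac{\mathrm{OPT}(b)-K-re^{-L}K}L=\frac{K(G-g_0)}L .$$
The left side is also nonnegative, and $G\ge g$. By (7), the non-leaders together pay at least
$$K\,gf'(g). \tag{8}$$

**Revenue from the leader.** Let $i$ be the leader, so that $M=b_{(2)}$. Let $g(z)$ and $g^*$ be as above, so that $g=g(K)\le g^*$. Since $\mathrm{OPT}$ is nondecreasing in $z$ and $U\ge g^*$,
$$g(z)\ge g^*M/z\qquad\text{for all }z\ge M.$$
Put $T=g^*M/g$. The last inequality, at $z=K$, shows that $M\le T\le K$.

The integrand in (1) is always nonnegative. For $z<M$ it is at least $1-h(g)-f(g^*)$. For $M<z\le T$ it is at least $h(g^*M/z)-h(g)$. The definition of $h$ gives
$$\frac{d}{dz}\Big[z\big(\varepsilon-f(g^*M/z)\big)\Big]=h(g^*M/z).$$
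Therefore
$$\begin{aligned}
p_i(b)&\ge M\big(1-h(g)-f(g^*)\big)+T\big(\varepsilon-f(g)\big)-M\big(\varepsilon-f(g^*)\big)-(T-M)\,h(g)\\
&=(1-\varepsilon)M-T\,gf'(g).
\end{aligned}$$
Since $T\le K$, the payments (8) cover the last term. The auction is $\varepsilon$-safe.

**Welfare.** If $G\le U$, the leader alone contributes at least $(1-h(U))K\ge(1-h(U))\,\mathrm{OPT}(b)/U$.

If $G>U$, the efficient rule has weight $\gamma f(U)=1/U$, which is at most $\frac12$ by (6). Welfare is then at least
$$\frac K2+\frac{\mathrm{OPT}(b)-K}U\ \ge\ \frac{\mathrm{OPT}(b)}U .$$
In both cases the ratio is at most $U/(1-h(U))$, and (6) bounds $h(U)$.

It remains to bound $U$. Let $y=\nu(U-g_0/\gamma)$. If $y\ge1$, then $U\ge1/\nu\ge L$ and $f(U)\ge\varepsilon e^y/4$. Since $Uf(U)=1/\gamma$, this gives $y\le\ln\frac4{\gamma\varepsilon L}$. So in all cases
$$U\le\frac{g_0}\gamma+\frac1\nu\max\Big\{1,\ \ln\frac4{\gamma\varepsilon L}\Big\}.\qquad∎$$

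Finally, we consider suggestions that the user either clicks or ignores, as in the examples of [BPW25]. Here $r=2$, and the status quo already guarantees half of the optimal welfare. Tossing a coin adds $\varepsilon/2$ to this fraction. The best possible addition is of order $\sqrt\varepsilon$. The proof is in Appendix A.

**Theorem 4.4.** *For $0<\varepsilon\le1/16$,*
$$\frac12+\frac{\sqrt\varepsilon}4\ \le\ \frac1{\rho(2,\varepsilon)}\ \le\ \frac12+20\sqrt\varepsilon .$$

## 5 Conclusion

The end-to-end VCG auction for sponsored questions is truthful and efficient, but it can erase the platform's revenue. We showed that this is not a defect of VCG in particular. A truthful mechanism that always matches the second-price revenue gains no welfare from questions, except at ties. We also determined what each amount of revenue risk can buy in the worst case.

Our lower bounds use truthfulness, unbounded values and a status quo without a reserve. It would be interesting to know what changes if values have a known upper bound, if the existing auction has reserve prices, or if advertisers play an equilibrium of a non-truthful mechanism. The leading constants in the two transition windows, $\varepsilon=\Theta(1/\ln r)$ and $\ln(1/\varepsilon)=\Theta(r)$, also remain open.

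## A Missing proofs

### Proof of Theorem 4.1

Write $\Lambda=\ln(er)$, $\psi=d\ln(er/d)$ and $B=\min\{1/\varepsilon,\psi\}$. We have $1\le d\le r$ and $1\le\psi\le d\Lambda$. If $\varepsilon\Lambda<1$, the definition of $d$ gives
$$\varepsilon\le4e^{-d}/\Lambda. \tag{9}$$

**Upper bounds.** Inequality (2) gives the upper bounds in (a) and (c), and the general bound $\rho\le1/\varepsilon$. It also gives $\rho\le4\psi$ if $d=r$ or $\varepsilon>\frac14$.

Otherwise, $0<\varepsilon\le\frac14$ and $\ln\frac1{\varepsilon\Lambda}\le d$. Apply Proposition 4.3 with $L=\ln(r/d)+4/\gamma$. Then $1+re^{-L}\le2d$. Also $\Lambda\le L+\ln d$, so $\Lambda/L\le1+\ln d\le d$. It follows that $\ln\frac4{\gamma\varepsilon L}\le d+\ln(4d/\gamma)$, and therefore
$$\rho\ \le\ \frac1{1-\varepsilon-\frac1{\gamma L}}\left(\frac{2d}\gamma+\frac{\big(\ln(r/d)+4/\gamma\big)\big(d+\ln(4d/\gamma)\big)}{(1-\gamma)^2}\right).$$

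With $\gamma=\frac12$, this is $O(\psi)$. In regime (b) we have $\varepsilon\to0$, $d\to\infty$ and $r/d\to\infty$. For fixed $\gamma$, the bound is then $(1+o(1))\,d\ln(r/d)/(1-\gamma)^2$. Let $\gamma\downarrow0$.

**The uniform lower bound.** Apply Proposition 4.2 with $a=\kappa=2$ and $t=d/2\le r-1$. Since $(r-1)/t\ge r/d$,
$$\frac1\rho\le\frac8\psi+4\varepsilon e^{d/2}.$$
If $\varepsilon\Lambda\ge1$, then $e^d<4$, and the last term is at most $8\varepsilon$. Otherwise, (9) and $e^{d/2}\ge d$ bound it by $16/(d\Lambda)\le16/\psi$. In both cases $\rho\ge B/24$.

**The lower bound in (a).** Take $t=1$ and a fixed $\kappa=a$. The first term in Proposition 4.2 is $O(1/\ln r)=o(\varepsilon)$. The second is $\varepsilon\,(\frac a{a-1})^2e^{1/(a-1)}$, and the coefficient of $\varepsilon$ tends to $1$ as $a\to\infty$.

**The lower bound in (b).** Fix $a\ge2$, and take $\kappa=1+1/a$ and $t=(a-1)^2d/a$. Since $d=o(r)$, we have $t\le r-1$ for large $r$. The first term is
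$$(1+o(1))\,\frac{a(a+1)}{(a-1)^2}\cdot\frac1{d\ln(r/d)}.$$
The second term is a constant, depending on $a$, times $\varepsilon e^{(1-1/a)d}$. By (9), this is $O(e^{-d/a}/\Lambda)$. As $d\to\infty$, it is $o(1/(d\Lambda))$, and so is negligible next to the first term. Let $a\to\infty$.

**The lower bound in (c).** Fix $\delta>0$, and take $t=r-1$ and $a=\kappa=1+\delta$. The first term is $(1+\delta)^2/(r-1)$. The second is a constant times $\varepsilon e^{(r-1)/\delta}$, which is $o(1/r)$. Let $\delta\downarrow0$. ∎

### Proof of Theorem 4.4

**The mechanism.** Let $\min\{n,s\}\le2$, so that $\mathrm{OPT}(b)\le b_{(1)}+b_{(2)}$. Put $\delta=\sqrt\varepsilon\le\frac14$, and set $G(0)=1$. Consider the rule that picks an efficient deterministic outcome when $G(b)\ge2-\delta$, and the status quo allocation otherwise. We show that it is truthful and $\delta$-safe.

Fix $i$ and $b_{-i}$, and let $M=\max_{j\ne i}b_j$. If $M=0$, the rule is the status quo, so assume $M>0$. As in Proposition 4.3, $G$ is nondecreasing in $i$'s bid up to $M$ and nonincreasing afterwards. The bids with $G\ge2-\delta$ therefore form an interval $I$, which contains $M$ if it is nonempty.

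If $I$ is empty, $i$ faces the status quo. Otherwise, $x_i$ is $0$ below $I$, nondecreasing on $I$, and $1$ above $I$. So the rule is monotone.

On $I$, the rate $x_i$ is a subgradient of the convex function $\mathrm{OPT}(\cdot,b_{-i})$. On $I\cap[0,M]$, this function lies between $(2-\delta)M$ and $2M$. Hence $u_i(M,b_{-i})\le\delta M$, and
$$u_i(b)\le\delta M+(b_i-M)_+. \tag{10}$$

If $G(b)<2-\delta$, then by (10) the leader pays at least $(1-\delta)b_{(2)}$.

If $G(b)\ge2-\delta$, then $b_{(1)}-b_{(2)}\le\delta b_{(1)}$. By (10), the leader has $u_i\le2\delta b_{(1)}$, and each other advertiser has $u_i\le\delta b_{(1)}$. At most two advertisers are served. So revenue is at least $\mathrm{OPT}(b)-3\delta b_{(1)}\ge(2-4\delta)b_{(1)}\ge b_{(2)}$.

Now run this rule with probability $\delta$, and the status quo otherwise. The result is $\delta^2$-safe. If $G<2-\delta$, its fraction of the optimal welfare is at least $\frac1{2-\delta}\ge\frac12+\frac\delta4$. Otherwise, the fraction is at least $\delta+\frac{1-\delta}2$. This proves the first inequality.

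**The impossibility.** Take the revealing environment with two advertisers. In this part, the arguments of $u_1$ and $u_2$ are listed as $(b_1,b_2)$. Suppose an $\varepsilon$-safe mechanism always has welfare at least $(\frac12+\delta)(b_1+b_2)$, where $0<\delta\le\frac12$.

Let $a\in[2,3]$ and $y\in[0,\delta]$. At the profile $(a,a+y)$, welfare is at least $a+4\delta$. Welfare is also revenue plus $u_1+u_2$, and revenue is at most $a+\Delta$. Finally, $u_2(a,a+y)\le u_2(a,a-y)+2y$. Together these give
$$\Delta(a,a+y)+u_1(a,a+y)+u_2(a,a-y)\ \ge\ 2\delta. \tag{11}$$
We integrate (11) over $a$ and $y$, and bound each term by Lemma 2.2 with $m=2$.

Two independent draws from $\mathrm{ER}(1)$ have joint density at least $1/256$ on $[1,4]^2$, and $E[\Delta]\le2\varepsilon$. So the first term integrates to at most $512\varepsilon$.

For $w\in[1,3]$, the density of $\mathrm{ER}(w)$ on $[w,w+\delta]$ is at least $1/12$. The lemma, applied with parameter $w$, gives
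$$\int_0^\delta\big(u_1(w,w+y)+u_2(w+y,w)\big)\,dy\ \le\ 12\cdot2\varepsilon w\ \le\ 72\varepsilon .$$
Taking $w=a$, the second term of (11) integrates to at most $72\varepsilon$. Substituting $w=a-y\in[1,3]$, the third integrates to at most $144\varepsilon$.

The region of integration has area $\delta$. Hence $2\delta^2\le728\varepsilon$, and $\delta\le20\sqrt\varepsilon$. ∎
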